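# Private Stochastic Nonconvex Optimization: A Short Proof of the Population Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Ma, Lou and Xiong bound the expected excess population risk of stagewise differentially private (DP) SGD with early momentum, under the Polyak-Łojasiewicz (PL) condition and weak quasi-convexity. Their route goes through the uniform stability of the momentum iteration. We give a short proof of this rate that never compares two trajectories. A single potential controls the optimization error, with momentum on or off. Generalization then follows from the definition of privacy: under the PL condition, the excess population risk of every DP algorithm is at most a constant times its excess empirical risk, plus $O(1/(\mu n))$. For the usual privacy parameters, the constant does not depend on the condition number. The printed hypotheses admit only constant risks, so we prove the rate under weaker hypotheses that have nonconvex examples.

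## 1 Introduction

In stochastic nonconvex optimization, one minimizes $F(\omega)=\mathbb E_{z\sim\mathcal D}f(\omega,z)$ over $\omega\in\mathbb R^d$. The learner sees only a sample $S=(z_1,\dots,z_n)\sim\mathcal D^n$ and its empirical risk $F_S(\omega)=\frac1n\sum_i f(\omega,z_i)$. Differential privacy [Dwork *et al.*, 2006] limits the influence of each sample on the output. Its cost is measured as follows.

**Definition 1.1. (Utility measures)** Put
$$h_S(\omega)=F_S(\omega)-\min F_S,\qquad R(\omega)=F(\omega)-\min F.$$
An algorithm with output $W=\mathcal A(S)$ has expected excess empirical risk $\mathbb E\,h_S(W)$ and expected excess population risk $\mathbb E\,R(W)$. Both expectations are over $S$ and $\mathcal A$.

The main result of [Zhang *et al.*, 2021], their Theorem 3.4, states that the output $\omega^K$ of their algorithm DpageEM satisfies
$$\mathbb E\,R(\omega^K)=O\Big(\max\Big\{\Lambda,\sqrt{\frac1{\theta\mu n}}\Big\}\Big),\qquad \Lambda:=\frac{dL^2\log(1/\delta)}{\theta^2\mu n^2\epsilon^2}.\tag{1}$$
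Here $L$, $\mu$ and $\theta$ are the Lipschitz, PL and quasi-convexity constants. Their case of interest is $\mu\ll1$, so the power of $\mu$ in (1) is part of the claim.

### 1.1 Related Works and Gaps

**Existing Analyses of the Empirical Risk.** E-1) Under the PL condition, [Wang *et al.*, 2017] and [Menart *et al.*, 2024] obtain $\tilde O(d/(n\epsilon)^2)$ for full-gradient private methods. E-2) [Yuan *et al.*, 2019] analyzes nonprivate stagewise SGD by restarts, in the manner of [Hazan and Kale, 2011]. [Zhang *et al.*, 2021] adds Gaussian noise and early momentum.

**Existing Analyses of the Population Risk.** P-1) [Zhang *et al.*, 2021] derives (1) from a uniform stability theorem. That theorem extends the analyses of [Hardt *et al.*, 2016] and [Ramezani-Kebrya *et al.*, 2024]. The latter, first circulated in 2018, couples two runs, unrolls a two-step recursion for their distance, and estimates the result by exponential integrals. The bound stated for DpageEM is exponential in the number of momentum steps and has the condition number $\beta/\mu$ in an exponent, where $\beta$ is the smoothness constant. (Our comparison is with the published text. We have not consulted its separate supplement.)

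P-2) Quadratic growth gives stability bounds for any approximate minimizer [Charles and Papailiopoulos, 2018; Kang *et al.*, 2022]. These involve the square root of the optimization error.

P-3) The bound of [Lei and Ying, 2021] is linear in the optimization error, but multiplies it by $\beta/\mu$.

P-4) [Sridharan *et al.*, 2008] avoids both losses for strongly convex regularized linear prediction. [Watkins and Arora, 2026] uses this result in private optimization.

**Gaps.** Route P-1 needs a second analysis of the dynamics. Routes P-2 and P-3 are shorter but do not give the first term of (1), and P-4 does not cover general nonconvex losses. *Can (1) be proved without tracking the distance between two runs and without losing a condition number?*

### 1.2 Our Contributions

**Overview.** The proof has two ingredients. Lemma 3.1 treats a stage by one telescoping inequality, with no case distinction at the momentum switch. Theorem 3.3 replaces the stability analysis. Given a private output, the conditional law of a training point contains a constant multiple of $\mathcal D$, up to mass $\delta$. What remains is a multiple of another data distribution, and the PL inequality applies to that distribution too.

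**Origins of the Ideas.** The auxiliary sequence in Lemma 3.1 is a version of a standard heavy-ball device [Ghadimi *et al.*, 2015; Sebbouh *et al.*, 2021], and the restart is that of E-2. Conditioning on the output follows [Jung *et al.*, 2020]. The exchange of one sample in Step 2 of Theorem 3.3 is the folklore proof that privacy implies generalization in expectation. To our knowledge, applying the PL inequality to the remainder of the conditional law is new, as is Theorem 3.3 itself.

**Assumptions and Scope.** Taken literally, the hypotheses of [Zhang *et al.*, 2021] force every $F_S$ to be constant. Remark 1 shows this, which proves the printed statement for all parameters but says nothing about the algorithm. We therefore allow an additional data-independent term in the loss. In this larger class, two qualifications apply.

- The schedule constant $c_4$ must be small enough. Example 2 shows that (1) is false for some $c_4<2$.
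- We obtain (1) with a constant independent of $\theta$ and $\mu$ for private runs with $\epsilon=O(1)$ and $\delta=O(1/n)$. For arbitrary $\epsilon,\delta$ we obtain it with a factor $\beta/\mu$, and we do not claim that this factor can be removed.

## 2 Preliminaries

### 2.1 Stochastic Nonconvex Optimization

The data space $\mathcal Z$ is standard Borel, and the loss is a measurable function
$$f(\omega,z)=\ell(\omega,z)+r(\omega),\qquad |\ell|\le1.$$
The setting of [Zhang *et al.*, 2021] is $r=0$. As there, the minima are attained, and we fix a minimizer $\omega^*$ of $F$. The following hold for all $\omega\in\mathbb R^d$, $z\in\mathcal Z$ and $S\in\mathcal Z^n$.

**Assumption 2.1. (Lipschitz continuity)** $\ell(\cdot,z)$ is differentiable and $\|\nabla\ell(\omega,z)\|\le L$.

**Assumption 2.2. (Smoothness)** $\nabla f(\cdot,z)$ is $\beta$-Lipschitz.

**Assumption 2.3. (Variance)** $\frac1n\sum_i\|\nabla f(\omega,z_i)-\nabla F_S(\omega)\|^2\le\sigma^2$.

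**Assumption 2.4. (PL condition)** $2\mu\,h_S(\omega)\le\|\nabla F_S(\omega)\|^2$.

**Assumption 2.5. (Weak quasi-convexity)** $\langle\nabla F_S(\omega),\omega-x\rangle\ge\theta\,h_S(\omega)$ for the minimizer $x$ of $F_S$ (for each minimizer, if there are several).

**Remark 1. (The role of $r$)** For a minimizer $x$ and a vector $u$, let $\phi(s)=h_S(x+su)$. Assumption 2.5 gives $s\phi'(s)\ge\theta\phi(s)$, so $\phi(s)\ge s^\theta\phi(1)$ for $s\ge1$. If $r=0$, then $\phi$ is bounded, and hence $\phi(1)=0$. Thus every $F_S$ is constant, and both excess risks vanish. A related conflict between global PL and Lipschitz conditions is noted in [Menart *et al.*, 2024].

From now on we may suppose that some $F_S$ is nonconstant. Comparing the lower bound on $\phi$ with $\phi(s)\le\beta s^2\|u\|^2/2$ gives $\theta\le2$. Part (i) of the next lemma gives $\mu\le\beta$.

**Lemma 2.1. (Standard facts)** *For all $S$ and $\omega$:*

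*(i) $\|\nabla F_S(\omega)\|^2\le2\beta h_S(\omega)$ and $\|\nabla F(\omega)\|^2\le2\beta R(\omega)$.*

*(ii) Some minimizer $x$ of $F_S$ satisfies $\|\omega-x\|^2\le2h_S(\omega)/\mu$.*

*(iii) $f(\omega,z)-f(\omega^*,z)\le h_S(\omega)+4$ for all $z$.*

*Proof.* For (i), a gradient step of size $1/\beta$ lowers a $\beta$-smooth function by at least its squared gradient norm divided by $2\beta$.

For (ii), we follow [Karimi *et al.*, 2016]. Along the flow $\dot u=-\nabla F_S(u)$ started at $\omega$, and as long as $h_S(u)>0$,
$$-\frac{d}{ds}\sqrt{h_S(u)}=\frac{\|\nabla F_S(u)\|^2}{2\sqrt{h_S(u)}}\ge\sqrt{\mu/2}\,\|\dot u\|.$$
So the path has length at most $\sqrt{2h_S(\omega)/\mu}$. Its limit $x$ is stationary, hence a minimizer by the PL condition.

For (iii), use $|f(\cdot,z)-F_S|\le2$ at $\omega$ and at $\omega^*$. ∎

### 2.2 Differential Privacy

**Definition 2.1. (Differential privacy)** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
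$$\mathbb P[\mathcal A(S)\in\mathcal O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in\mathcal O]+\delta$$
for every measurable set $\mathcal O$ and all $S,S'\in\mathcal Z^n$ that differ in at most one entry.

## 3 Stagewise DP-SGD with Early Momentum

### 3.1 Algorithm Description

Fix a momentum parameter $\varrho\in[0,1)$ and write $A=1/(1-\varrho)$.

**Algorithm 1 (DpageEM [Zhang *et al.*, 2021]).** Start from a fixed point $\omega^0$. For $k=1,\dots,K$:

1. Set $\eta=2^{-k}\eta^0$, $T=2^kT^0$, $m=2^kt^0_{Mon}$ and $\omega_0=\omega_1=\omega^{k-1}$.
2. For $t=1,\dots,T$, draw a uniform batch $\mathcal I_t$ of size $B$ and noise $\xi_t\sim\mathcal N(0,\pi^2\mathbb I_d)$. With $\varrho_t=\varrho\,\mathbf 1\{t\le m\}$, set
$$g_t=\frac1B\sum_{i\in\mathcal I_t}\nabla f(\omega_t,z_i)+\xi_t,\qquad \omega_{t+1}=\omega_t-\eta g_t+\varrho_t(\omega_t-\omega_{t-1}).$$
3. Choose $\omega^k$ uniformly among $\omega_1,\dots,\omega_T$.

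The output is $\omega^K$.

Here $0\le t^0_{Mon}\le T^0$, and the total number of steps is $N<2^{K+1}T^0$. The parameters are
$$\begin{gathered}
\pi^2=\frac{c_2^2NL^2\log(1/\delta)}{n^2\epsilon^2},\qquad K\ge\log_2\frac1\Lambda,\qquad \eta^0\le\frac{\theta}{2\beta A^2},\\
\eta^0\Big(T^0-t^0_{Mon}+\frac A2t^0_{Mon}\Big)=\frac1{c_4\theta\mu},\qquad 0<c_4\le\frac1{8A}.
\end{gathered}\tag{2}$$
The expression in parentheses lies between $T^0/2$ and $AT^0$. Therefore
$$8\le\theta\mu\eta^0T^0\le2/c_4.\tag{3}$$

Throughout, $O(\cdot)$ may depend on $L,\beta,\sigma,\varrho,c_2,c_4$ and the initial gap $\mathbb E\,h_S(\omega^0)$. It does not depend on $n,d,\theta,\mu,B$ or $K$.

**Remark 2.** This is the schedule of [Zhang *et al.*, 2021], with two points made precise. First, they ask for some $c_4\in(0,2)$, and we specify a range that works. Second, their step-size bound is printed as $\max\{\theta/(2\beta A^2),1\}$. We read the maximum as a minimum, since it would otherwise allow unstable steps larger than $2/\beta$. Only its first entry is needed.

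### 3.2 Algorithm Analysis

#### Privacy Analysis

The noise in (2) is the moments-accountant calibration of [Abadi *et al.*, 2016]; see [Wang *et al.*, 2019] for batches of fixed size. [Zhang *et al.*, 2021] adopts it to make the run $(\epsilon,\delta)$-DP when $\epsilon<c_1(B/n)^2N$, for absolute constants $c_1,c_2$. The term $\nabla r$ does not depend on the data, so it does not change the sensitivity of a step.

Privacy accounting is separate from the utility theorem, and we do not repeat it. Where we use privacy, we state it as a hypothesis and use only Definition 2.1.

#### Excess Empirical Risk

Let $V=\sigma^2/B+d\pi^2$. Given the past, $g_t$ has mean $\nabla F_S(\omega_t)$ and variance at most $V$.

**Lemma 3.1. (One stage)** *Fix $S$ and $\omega_1$. If $\eta\le\theta/(4\beta A^2)$, then the output $\omega_{\rm out}$ of a stage satisfies*
$$\mathbb E\,h_S(\omega_{\rm out})\le\frac{2h_S(\omega_1)}{\theta\mu\eta T}+\frac{2A^3\eta V}{\theta}.$$

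*Proof.* Put $v_t=\omega_t-\omega_{t-1}$, so that $v_1=0$ and $v_{t+1}=\varrho_tv_t-\eta g_t$. Let
$$a_t=\sum_{j=0}^{\max(m-t,0)}\varrho^j,\qquad y_t=\omega_t+\varrho_ta_tv_t.$$
The point $y_t$ is where the iterates would come to rest if no further gradients were applied. The numbers $a_t$ are nonincreasing, lie in $[1,A]$, and satisfy $a_t=1+\varrho_{t+1}a_{t+1}$. Hence
$$y_{t+1}=\omega_t+a_tv_{t+1}=y_t-\eta a_tg_t.$$

Let $x$ be the minimizer that Lemma 2.1(ii) assigns to $\omega_1$, and define
$$\Phi_t=\|y_t-x\|^2+\varrho_ta_t^2\|v_t\|^2.$$
Expand $\|y_{t+1}-x\|^2$ and $\|y_t-x\|^2$ around $\omega_t-x$, and use $\varrho_{t+1}a_{t+1}^2\le\varrho_ta_t^2$. This gives
$$\Phi_{t+1}-\Phi_t\le-2\eta a_t\langle g_t,\omega_t-x\rangle+(1+\varrho_t)a_t^2\big(\|v_{t+1}\|^2-\varrho_t\|v_t\|^2\big).$$
By convexity of the squared norm, $\|v_{t+1}\|^2\le\varrho_t\|v_t\|^2+\eta^2\|g_t\|^2/(1-\varrho_t)$. So the last term is at most $2A^2a_t\eta^2\|g_t\|^2$.

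Now take the expectation $\mathbb E_t$ given the past. Assumption 2.5, Lemma 2.1(i) and the bound on $\eta$ give
$$\begin{aligned}
\mathbb E_t\Phi_{t+1}-\Phi_t&\le\eta a_t\big[-2\theta h_S(\omega_t)+2A^2\eta\,(2\beta h_S(\omega_t)+V)\big]\\
&\le-\eta\theta\,h_S(\omega_t)+2A^3\eta^2V.
\end{aligned}$$
Take expectations, sum over $t\le T$, and divide by $\eta\theta T$. The claim follows from $\Phi_{T+1}\ge0$ and $\Phi_1\le2h_S(\omega_1)/\mu$. ∎

**Theorem 3.2. (Excess empirical risk)** *Under Assumptions 2.1–2.5 and (2), $\mathbb E\,h_S(\omega^K)=O(\Lambda)$.*

*Proof.* Put $e_k=\mathbb E\,h_S(\omega^k)$ and $b=2A^3\eta^0V/\theta$. Every stage has $\eta\le\eta^0/2$ and $\eta T=\eta^0T^0$. Thus Lemma 3.1 and (3) give
$$e_k\le\tfrac14e_{k-1}+2^{-k}b.$$
By induction, $e_k\le2^{-k}(e_0+2b)$. Substituting $d\pi^2=c_2^2N\theta^2\mu\Lambda$ and $N<2^{K+1}T^0$, and using (2) and (3), we get
$$e_K\le2^{-K}\Big(e_0+\frac{2A\sigma^2}{\beta B}\Big)+\frac{16A^3c_2^2}{c_4}\Lambda .$$
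Finally, $2^{-K}\le\Lambda$. ∎

#### Excess Population Risk

The next theorem uses neither quasi-convexity nor the form of the algorithm.

**Theorem 3.3. (From empirical to population risk)** *Under Assumptions 2.1 and 2.4, the output $W=\mathcal A(S)$ of any $(\epsilon,\delta)$-DP algorithm satisfies*
$$\mathbb E\,R(W)\le e^\epsilon\Big(3\,\mathbb E\,h_S(W)+\frac{5L^2}{\mu n}\Big)+4\delta\Big(1+\frac{L^2}{\mu}\Big).$$

*Proof.* We may assume $\mathbb E\,h_S(W)<\infty$. Write $\nu[\phi]=\int\phi\,d\nu$, and set
$$\Delta_w(z)=f(w,z)-f(\omega^*,z),\qquad G(z)=\nabla f(\omega^*,z).$$
Then $\mathcal D[\Delta_w]=R(w)$ and $\mathcal D[G]=0$. The function $G$ differs from $\nabla\ell(\omega^*,\cdot)$ by a constant vector. So $\|G\|\le2L$, and $G$ has variance at most $L^2$ under every distribution.

*Step 1: the PL inequality for an arbitrary distribution.* Fix $w$ and a distribution $Q$ on $\mathcal Z$, and draw $\tilde S\sim Q^n$. The PL condition at $\omega^*$ gives
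$$F_{\tilde S}(\omega^*)-F_{\tilde S}(w)\le\|\nabla F_{\tilde S}(\omega^*)\|^2/(2\mu).$$
Taking expectations yields $-Q[\Delta_w]\le(\|Q[G]\|^2+L^2/n)/(2\mu)$. By rescaling, every nonnegative measure $\nu$ with mass in $[\frac12,1]$ satisfies
$$-\nu[\Delta_w]\le\frac{\|\nu[G]\|^2}{\mu}+\frac{L^2}{2\mu n}.\tag{4}$$
This holds for every pair $(w,\nu)$, so $\nu$ may depend on $w$.

*Step 2: the conditional law contains a multiple of $\mathcal D$.* Let $Z=z_I$ for an independent uniform index $I$, and let $Q_w$ be the law of $Z$ given $W=w$. With $a=e^{-\epsilon}/2$, split $Q_w-a\mathcal D$ into its positive and negative parts:
$$Q_w-a\mathcal D=\nu_w-\lambda_w.\tag{5}$$
Let $\delta_w$ be the mass of $\lambda_w$. Then $\delta_w\le a\le\frac12$, and $\nu_w$ has mass $1-a+\delta_w\in[\frac12,1]$.

Let $E$ be the set of pairs $(w,z)$ at which $a\mathcal D$ has larger density than $Q_w$, with respect to $\mathcal D+Q_w$. Draw $Z'\sim\mathcal D$ independently, and let $S'$ be $S$ with $z_I$ replaced by $Z'$. The pair $(\mathcal A(S'),Z')$ has the same law as $(W,Z)$. Applying Definition 2.1 for fixed $(S,I,Z')$ and averaging gives
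$$\mathbb P[(W,Z')\in E]\le e^\epsilon\,\mathbb P[(W,Z)\in E]+\delta.$$
Consequently,
$$\mathbb E\,\delta_W=a\,\mathbb P[(W,Z')\in E]-\mathbb P[(W,Z)\in E]\le a\delta.\tag{6}$$

*Step 3: integration.* Integrating $\Delta_W$ against (5) gives
$$aR(W)=Q_W[\Delta_W]+\lambda_W[\Delta_W]-\nu_W[\Delta_W].$$
The first term has expectation $\mathbb E[F_S(W)-F_S(\omega^*)]\le\mathbb E\,h_S(W)$.

The second term is at most $\delta_W(h_S(W)+4)$, by Lemma 2.1(iii). By (6), its expectation is at most $\frac12\mathbb E\,h_S(W)+4a\delta$.

For the third term, (5) and $\mathcal D[G]=0$ give
$$\nu_W[G]=Q_W[G]+\lambda_W[G]=\mathbb E[\nabla F_S(\omega^*)\mid W]+\lambda_W[G].$$
We have $\mathbb E\|\nabla F_S(\omega^*)\|^2\le L^2/n$ and $\|\lambda_W[G]\|^2\le4L^2\delta_W^2\le2L^2\delta_W$. Jensen's inequality and (6) therefore give $\mathbb E\|\nu_W[G]\|^2\le2L^2/n+4L^2a\delta$.

Insert this in (4) and add the three bounds:
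$$a\,\mathbb E\,R(W)\le\frac32\,\mathbb E\,h_S(W)+\frac{5L^2}{2\mu n}+4a\delta\Big(1+\frac{L^2}{\mu}\Big).$$
Dividing by $a$ proves the theorem. ∎

**Remark 3.** For Algorithm 1, it is enough that the PL condition hold for $\mathcal D^n$-almost every sample. All its output laws are dominated by Lebesgue measure plus an atom at $\omega^0$. Bayes' formula then gives $\nu_w\le Q_w\ll\mathcal D$, so the samples drawn in Step 1 almost surely satisfy the condition.

**Theorem 3.4. (Excess population risk)** *Under Assumptions 2.1–2.5 and (2),*
$$\mathbb E\,R(\omega^K)\le C\max\Big\{\frac{dL^2\log(1/\delta)}{\theta^2\mu n^2\epsilon^2},\ \sqrt{\frac1{\theta\mu n}}\Big\}.$$

*(a) If the run is $(\epsilon,\delta)$-DP with $\epsilon=O(1)$ and $\delta=O(1/n)$, then $C=O(1)$.*

*(b) For all $\epsilon>0$ and $\delta\in(0,1)$, and with no privacy hypothesis, $C=O(\beta/\mu)$.*

*Proof of (a).* Theorems 3.2 and 3.3, together with $\mu\le\beta$, give
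$$\mathbb E\,R(\omega^K)=O\Big(\Lambda+\frac1{\mu n}\Big).\tag{7}$$
If $\mu n\ge\theta$, then $1/(\mu n)\le\sqrt{1/(\theta\mu n)}$, and we are done. Otherwise $\sqrt{1/(\theta\mu n)}>1/\theta\ge\frac12$, while Lemma 2.1(iii) and Theorem 3.2 give $\mathbb E\,R(\omega^K)\le O(\Lambda)+4$. ∎

Part (b) is needed only outside the usual privacy regime. It is essentially the argument of [Lei and Ying, 2021], included for completeness.

*Proof of (b).* Let $W=\omega^K$, let $X$ be the minimizer that Lemma 2.1(ii) assigns to $W$, and take $Z,Z',S'$ as in Step 2. Then
$$F_{S'}(X)=\min F_S+\tfrac1n\big(f(X,Z')-f(X,Z)\big),\qquad\|\nabla F_{S'}(X)\|\le2L/n.$$
Also $\mathbb E\min F_{S'}=\mathbb E\min F_S=\mathbb E f(X,Z)\le\min F$. Taking expectations and applying the PL condition to $F_{S'}$ gives
$$\mathbb E\,R(X)\le n\,\mathbb E\,h_{S'}(X)\le\frac{2L^2}{\mu n}.$$
By smoothness, Young's inequality and Lemma 2.1,
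$$R(W)\le R(X)+\frac{\|\nabla F(X)\|^2}{2\beta}+\beta\|W-X\|^2\le2R(X)+\frac{2\beta}{\mu}h_S(W).$$
So (7) holds with an extra factor $\beta/\mu$, and we conclude as in (a). ∎

**Remark 4.** Bound (7) is sharper than (1) when $\mu n\gg\theta$. It has the order $d/(n\epsilon)^2+1/n$ known for strongly convex losses [Feldman *et al.*, 2020]. It holds for every $K\ge\log_2(1/\Lambda)$ and every length of the momentum phase, so neither early stopping nor switching momentum off is required.

## 4 Examples

**Example 1. (A nonconvex instance)** Let $d=1$, $\mathcal Z=[0,1]$, $\ell(\omega,z)=z\sin^2\omega$ and $r(\omega)=\omega^2/2$. This adapts an example of [Karimi *et al.*, 2016]. Since $(\sin s)/s\ge-\frac14$, every sample satisfies
$$\omega F_S'(\omega)\ge\omega^2/2,\qquad0\le F_S(\omega)\le3\omega^2/2.$$
The assumptions therefore hold with $L=\sigma=1$, $\beta=3$, $\theta=\frac13$ and $\mu=\frac1{12}$. The risk $F_S$ is nonconvex whenever the sample mean exceeds $\frac12$.

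**Example 2. ($c_4$ cannot be arbitrary in $(0,2)$)** Let $\ell=0$ and $r(\omega)=\|\omega\|^2/2$, with $L=\beta=\mu=1$ and $\theta=2$. Use no momentum, and take $\eta^0=\frac13$ and $T^0=1$, so that $c_4=\frac32$. Within a stage,
$$\mathbb E\,R(\omega_{t+1})=(1-\eta)^2\,\mathbb E\,R(\omega_t)+\eta^2d\pi^2/2.$$
The first stage leaves expected risk at least $d\pi^2/144\ge c_2^2\,2^K\Lambda/36$. Each later stage retains a fraction at least
$$\frac1T\sum_{t=0}^{T-1}(1-\eta)^{2t}\ge1-\eta T=\frac23.$$
Hence $\mathbb E\,R(\omega^K)\ge c_2^2(4/3)^K\Lambda/24$. For $\Lambda\asymp n^{-1/2}$ and any $K\ge\log_2(1/\Lambda)$, this violates (1) as $n\to\infty$.

## 5 Conclusion

The population rate of DpageEM follows from one potential inequality and one decomposition of the conditional law of a training point. The second step applies to every private algorithm. Under the PL condition and for the usual privacy parameters, any private empirical risk bound is therefore also a population risk bound, up to a constant factor and an additive $O(1/(\mu n))$.

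## References

[Abadi *et al.*, 2016] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *CCS*, 2016.

[Charles and Papailiopoulos, 2018] Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In *ICML*, 2018.

[Dwork *et al.*, 2006] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[Feldman *et al.*, 2020] V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. In *STOC*, 2020.

[Ghadimi *et al.*, 2015] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In *ECC*, 2015.

[Hardt *et al.*, 2016] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

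[Hazan and Kale, 2011] E. Hazan and S. Kale. Beyond the regret minimization barrier: An optimal algorithm for stochastic strongly-convex optimization. In *COLT*, 2011.

[Jung *et al.*, 2020] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. In *ITCS*, 2020. arXiv:1909.03577.

[Kang *et al.*, 2022] Y. Kang, Y. Liu, J. Li, and W. Wang. Sharper utility bounds for differentially private models. arXiv:2204.10536, 2022.

[Karimi *et al.*, 2016] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *ECML PKDD*, 2016.

[Lei and Ying, 2021] Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. In *ICLR*, 2021.

[Menart *et al.*, 2024] M. Menart, E. Ullah, R. Arora, R. Bassily, and C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. In *ALT*, 2024. arXiv:2311.13447.

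[Ramezani-Kebrya *et al.*, 2024] A. Ramezani-Kebrya, K. Antonakopoulos, V. Cevher, A. Khisti, and B. Liang. On the generalization of stochastic gradient descent with momentum. *JMLR*, 25, 2024. arXiv:1809.04564.

[Sebbouh *et al.*, 2021] O. Sebbouh, R. M. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In *COLT*, 2021.

[Sridharan *et al.*, 2008] K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *NeurIPS*, 2008.

[Wang *et al.*, 2017] D. Wang, M. Ye, and J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. In *NeurIPS*, 2017.

[Wang *et al.*, 2019] Y.-X. Wang, B. Balle, and S. P. Kasiviswanathan. Subsampled Rényi differential privacy and analytical moments accountant. In *AISTATS*, 2019.

[Watkins and Arora, 2026] A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.

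[Yuan *et al.*, 2019] Z. Yuan, Y. Yan, R. Jin, and T. Yang. Stagewise training accelerates convergence of testing error over SGD. In *NeurIPS*, 2019.

[Zhang *et al.*, 2021] Q. Zhang, J. Ma, J. Lou, and L. Xiong. Private stochastic non-convex optimization with improved utility rates. In *IJCAI*, pages 3370–3376, 2021.
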